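# Regularized Gauss-Newton for Overparameterized Neural Networks: Convergence and the Critical Regularization Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gauss-Newton (GGN) method with a self-concordant regularizer has been proposed for training overparameterized two-layer networks. Its existing convergence theorem rests on a linearized model and on conditions imposed along the trajectory. We prove convergence of the actual network outputs from random initialization, with both layers trained and no assumption on the iterates. We also determine how much regularization the method tolerates. Let $n$ be the width, $\lambda$ the curvature of the regularizer at the origin, and $k$ the order to which the activation must be expanded to interpolate the data. At output scale $n^{-1/2}$, the critical strength is $\lambda_*=n^{-k/(k+1)}$. Below it, with backtracking or a small learning rate, the network fits the data and keeps the fit forever, while the objective decreases to a nearly optimal value. Above it, the network fits generic targets and later loses the fit. Finally, a constant learning rate can leave an error that does not vanish with the width. One additional linear solve per step removes this error and gives a linear rate.

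## 1. Introduction

Curvature information can make neural network (NN) training much less sensitive to ill-conditioning. The generalized Gauss-Newton (GGN) matrix [3] is a convenient source of it, since it is positive semidefinite and needs only first derivatives of the network. For wide networks, global convergence is known for Gauss-Newton and natural gradient methods [4, 5, 6], for Levenberg-Marquardt dynamics [7], and for a damped Newton method [8]. These results concern the unpenalized loss. Where a regularization parameter appears, it changes the preconditioner and leaves the objective alone.

A penalty on the weights is harder to analyze. It pulls every neuron toward the origin, so the network leaves the regime in which its neural tangent kernel (NTK) is nearly constant [9, 10]. For gradient descent and gradient flow, several cases are understood. Plenk et al. [11] treat a penalty under which the parameters stay near initialization. Homogeneous networks are studied in [12, 13], and the limit of vanishing weight decay in [14]. Kim [15] bounds the weight decay at which all weights collapse to zero. For deep networks with smooth activations, Jacot et al. [16] prove lasting squared error $O(\epsilon)$ under the condition $\lambda\lesssim\epsilon/\|\theta_0\|^2$, which asks the penalty to be negligible already at initialization.

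For GGN with an explicit penalty, the closest result we know is Theorem 1 of Adeoye, Petersen and Bemporad [1], on the GGN-SCORE method of [2]. It bounds an augmented squared error by $\epsilon+1$ after $O(\bar\alpha^{-1}\log(1/\epsilon))$ steps, where $\bar\alpha$ is the base learning rate. It applies inside an ellipsoid around the initialization, assumes two matrix inequalities at every step, and replaces the outputs by their linearized evolution. Its estimate for the objective does not imply a decrease, because the coefficient $\gamma_R-D_R$ in it is nonpositive.

In this paper we prove a convergence theorem for the same iteration whose hypotheses involve only the problem, the initialization law and the hyperparameters. It concerns the true outputs, gives true descent, and covers all later iterations when the regularization is below a threshold. At output scale $n^{-1/2}$, the admissible strength is $n^{1/(k+1)}$ times larger than a condition of the form $\lambda\lesssim\epsilon/\|\theta_0\|^2$ permits, so the initial penalty may diverge with the width. A converse shows that this exponent is optimal.

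We use two ideas from earlier work. Comparing the parameters with a shrinking copy of their initialization comes from the homogeneous case [12, 13]. Sorting the eigenspaces of a smooth kernel by polynomial degree comes from the theory of flat limits [17, 18]. Our main technical step controls a nonhomogeneous network while these eigenspaces degenerate at different speeds.

### 1.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_B^2=x^\top Bx$. Scalar functions and powers act on vectors entrywise. The average over neurons $i=1,\dots,n$ is $\mathbb E_n$.

A *constant* may depend on the inputs $X$, the activation $\varrho$, the risk $\hat R$, the profile $h$, the initialization law $\pi$ and the failure probability $\delta$, all introduced below. It depends on nothing else. The letter $C$ denotes a constant that may change from line to line.

## 2. GGN for Two-Layer Networks

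Let $X\in\mathbb R^{m\times n_0}$ have the training inputs as rows. The parameter vector $\theta\in\mathbb R^p$ consists of $n$ neurons $w_i=(u_i,v_i)\in\mathbb R^{n_0}\times\mathbb R$. For an output scale $\kappa>0$, the outputs and the objective are

$$
\Phi(\theta)=\kappa\sum_{i=1}^n v_i\,\varrho(Xu_i)\in\mathbb R^m,\qquad \mathcal L(\theta)=\hat R(\Phi(\theta))+g(\theta).\tag{1}
$$

Put $V_{-1}=\{0\}$ and

$$
V_j=\operatorname{span}\{\varrho^{(l)}(0)(Xu)^l:\ u\in\mathbb R^{n_0},\ 0\le l\le j\},\qquad k=\min\{j:V_j=\mathbb R^m\}.
$$

Let $\Pi_j$ be the orthogonal projector onto $V_j\cap V_{j-1}^\perp$. We assume the following.

**A.1** The activation $\varrho$ is $\mathcal C^\infty$, and $1\le k<\infty$.

This holds if $m\ge2$, the inputs are nonzero and pairwise nonparallel, and $\varrho$ is analytic and not a polynomial, as are SiLU, GELU, softplus and tanh. Indeed, the entrywise power $(XX^\top)^l$ is then nonsingular for large $l$, since after normalizing the inputs it tends to $I$. Its columns have the form $(Xu)^l$, and $\varrho^{(l)}(0)\ne0$ for infinitely many $l$.

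**R.1** The risk $\hat R$ is $\mathcal C^3$ and $\gamma$-strongly convex. Its minimizer is $\Phi^*$, and we normalize $\hat R(\Phi^*)=0$.

**I.1** The law $\pi$ of a neuron is supported in a cube $[-R_0,R_0]^{n_0+1}$ and is invariant under $v\mapsto-v$. The support of its $u$-marginal contains a neighborhood of $0$. One of the following holds:

- (a) the initial neurons are independent draws from $\pi$, and $\kappa\le n^{-1/2}$;
- (b) they form $n/2$ pairs $(u,v),(u,-v)$ built from independent draws, and $\kappa$ is arbitrary.

### 2.1 The regularized iteration

**G.1** The regularizer is $g(\theta)=\tau\mu\sum_{l=1}^p h(\theta^{(l)}/\mu)$, where $\theta^{(l)}$ are the coordinates of $\theta$, $\tau>0$ and $\mu\ge1$. The profile $h$ is even and $\mathcal C^\infty$, with $h''>0$, $h(0)=0$ and $h''(0)=1$. We call $\lambda=\tau/\mu$ the regularization strength.

This includes weight decay. The choice $h(z)=\sqrt{1+z^2}-1$ gives the self-concordant smoothing of the $\ell_1$-norm used in [1].

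At an iterate $\theta_t$, let $\Phi_t$ be the output and $J_t$ its Jacobian. Put $e_t=\nabla\hat R(\Phi_t)$, $Q_t=\nabla^2\hat R(\Phi_t)$, $H_t=\nabla^2g(\theta_t)$ and $B_t=J_t^\top Q_tJ_t+H_t$. The GGN-SCORE direction and learning rate are

$$
d_t=-B_t^{-1}\nabla\mathcal L(\theta_t),\qquad \hat\alpha_t=\frac{\bar\alpha}{1+M_g\eta_t},\qquad \eta_t=\|\nabla g(\theta_t)\|_{H_t^{-1}}.\tag{2}
$$

In [1], $M_g$ is the self-concordance parameter of $g$. Here it can be any nonnegative number. The method of [1] is $\theta_{t+1}=\theta_t+\hat\alpha_td_t$. We analyze it together with two optional additions, adapted from standard devices in nonlinear programming [19].

**Correction.** The linearization error of a step of length $\alpha$ is

$$
E_t(\alpha)=\Phi(\theta_t+\alpha d_t)-\Phi_t-\alpha J_td_t.
$$

With $\tilde J$ the Jacobian at $\theta_t+\alpha d_t$, the *corrected* method uses

$$
s_t(\alpha)=-(\tilde J^\top Q_t\tilde J+H_t)^{-1}\tilde J^\top Q_tE_t(\alpha).\tag{3}
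$$

The *uncorrected* method uses $s_t(\alpha)=0$. In both cases we write

$$
\theta_t(\alpha)=\theta_t+\alpha d_t+s_t(\alpha),\qquad \tilde E_t(\alpha)=\Phi(\theta_t(\alpha))-\Phi_t-\alpha J_td_t,
$$

and set $\theta_{t+1}=\theta_t(\alpha_t)$.

**Backtracking.** Without backtracking, $\alpha_t=\hat\alpha_t$. With backtracking at accuracy $\epsilon$, we take for $\alpha_t$ the first of $\hat\alpha_t,\hat\alpha_t/2,\hat\alpha_t/4,\dots$ that satisfies

$$
\mathcal L(\theta_t(\alpha))\le\mathcal L(\theta_t)-\frac\alpha2\|d_t\|_{B_t}^2,\qquad \|\tilde E_t(\alpha)\|\le\alpha\sqrt\epsilon.\tag{4}
$$

## 3. Theoretical Result

Define the shrinkage factor and the critical strength by

$$
c_t=\prod_{t'<t}(1-\alpha_{t'}),\qquad \lambda_*=\frac{(\kappa n)^{2/(k+1)}}{n}.
$$

The following theorem is proved in Appendix B.

**Theorem 1.** *Assume A.1, R.1, I.1 and G.1, and fix $\delta\in(0,1)$. There is a constant $\bar C$ such that, for $n\ge\bar C$, the following holds with probability at least $1-\delta$. Let $0<\epsilon\le1/\bar C$ and $\lambda\le\kappa^2n\,\epsilon^{k+1/2}/\bar C$, and suppose that*

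$$
\begin{aligned}
&\bar\alpha\le\epsilon^{(k+1)/2}/\bar C,&&\kappa n\ge\bar C\epsilon^{-(k+1)/2}&&\text{for the uncorrected method},\\
&\bar\alpha\le1/\bar C,&&\kappa n\ge\bar C\epsilon^{-(k+1)}&&\text{for the corrected method}.
\end{aligned}\tag{5}
$$

**P.1** *(Fitting.) There is an iteration*

$$
T\le1+\frac1{\bar\alpha}\Big(\frac12\log\frac1\epsilon+\bar CM_g\eta_0\Big)\qquad\text{with}\qquad\|\Phi_T-\Phi^*\|^2\le\bar C\epsilon .
$$

*For $t<T$, the rate $\hat\alpha_t$ satisfies (4). Thus the objective decreases during these steps, and backtracking has no effect on them.*

**P.2** *(Below the threshold.) If $\lambda\le\epsilon\lambda_*$ and backtracking is used, then*

$$
\|\Phi_t-\Phi^*\|^2\le\bar C\epsilon\quad\text{for all }t\ge T,\qquad \mathcal L(\theta_t)\le\bar C\big((1+\lambda n)c_t^2+\epsilon\big)\quad\text{for all }t\ge0 .
$$

*Moreover, $c_t\to0$ geometrically and $\nabla\mathcal L(\theta_t)\to0$. If $\varrho$, $h$ and $\hat R$ are analytic, then $\theta_t$ converges to a stationary point whose value is within $\bar C\epsilon$ of $\min\mathcal L$. All of this holds without backtracking if also $\bar\alpha\le\alpha_\circ$, where $\alpha_\circ>0$ is a deterministic number that may depend on $n,\kappa,\tau,\mu,\epsilon$.*

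**P.3** *(Above the threshold.) If $\lambda\ge\bar C\lambda_*$ and $\Pi_k\Phi^*\ne0$, then, with or without backtracking, there is an iteration $t>T$ with $\|\Phi_t-\Phi^*\|\ge1/\bar C$.*

**Remark 1.** Without correction or backtracking, the theorem concerns exactly the algorithm of [1]. The condition $\Pi_k\Phi^*\neq0$ excludes only a proper subspace of targets. For each small fixed $\epsilon$, properties P.2 and P.3 therefore locate, up to factors independent of the width, the largest strength under which the fit persists.

**Remark 2.** With correction, $\bar\alpha$ need not depend on $\epsilon$ or $n$. For weight decay, where $M_g=0$, the data are then fitted in $O(\log(1/\epsilon))$ steps. Section 4.2 shows that the uncorrected method has no such guarantee uniformly in the width.

The threshold has a simple origin. The weights shrink like $c_t$, and the NTK on the range of $\Pi_j$ shrinks like $\kappa^2nc_t^{2j}$. Fitting the top component displaces each neuron by about $1/(\kappa nc_t^k)$. This stays below the neuron size $c_t$ until $c_t\asymp(\kappa n)^{-1/(k+1)}$. At that scale, the penalty $\lambda nc_t^2$ and the regularization bias $\lambda/(\kappa^2nc_t^{2k})$ are both of order $\lambda/\lambda_*$. If this ratio is small, so is the objective, and descent preserves the fit. If it is large, the top component has already been lost.

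## 4. Examples

### 4.1 The NTK scaling

Let $\kappa=n^{-1/2}$, so that $\lambda_*=n^{-k/(k+1)}$. Fix a small $\epsilon$ and an admissible $\bar\alpha$, and take $\lambda=n^{-b}$ with $b>0$. For large $n$, P.1 always applies. P.2 applies if $b>k/(k+1)$, and P.3 applies to generic targets if $b<k/(k+1)$.

The choice $\mu=1/\kappa$ recommended in [1] gives $\lambda=\tau/\sqrt n$, and hence

$$
\lambda/\lambda_*=\tau\,n^{(k-1)/(2k+2)}.
$$

For every fixed $\tau$, a wide enough network thus reaches any prescribed accuracy. If $k=1$, as for linearly independent inputs with $\varrho'(0)\ne0$, any $\tau\le\epsilon$ preserves the fit. If $k\ge2$, as is the case whenever $m>n_0+1$, then $\tau$ must decay with the width.

This loss of fit can occur even though the global minimizers fit well. By Lemma 1 below, $\Phi^*=\sum_{j=1}^mv_j\varrho(Xu_j)$ for some fixed weights. Repeat each of these neurons $r=\lceil\sqrt n\rceil$ times with outer weight $v_j/(\kappa r)$, and set the others to zero. This shows $\min\mathcal L\le C\lambda\sqrt n$, which tends to zero whenever $b>1/2$.

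### 4.2 The uncorrected method needs a small learning rate

Take $m=n_0=1$, $X=1$, $\varrho(z)=z$, $\hat R(\Phi)=\frac12(\Phi-y)^2$, $g=\frac\lambda2\|\theta\|^2$ and $M_g=0$. Use initialization I.1(b) with $\kappa=n^{-1/2}$, and neither correction nor backtracking.

**Proposition 1.** *Fix $\bar\alpha\in(0,1)$ and $t\ge0$. As $n\to\infty$ and $\lambda\to0$,*

$$
\Phi_t\to(1-\bar\alpha)\big(1-(1-\bar\alpha)^t\big)y\quad\text{in probability}.
$$

*In particular, the limiting error is at least $\bar\alpha|y|$.*

*Proof.* Write $\alpha=\bar\alpha$, $K_t=\kappa^2\|\theta_t\|^2$ and $\chi_t=(y+\Phi_t)/(K_t+\lambda)$. Since $J_tJ_t^\top=K_t$ and $J_t\theta_t=2\Phi_t$, the update is $\theta_{t+1}=(1-\alpha)\theta_t+\alpha\chi_tJ_t^\top$. Hence

$$
\begin{aligned}
\Phi_{t+1}&=\big((1-\alpha)^2+\alpha^2\kappa^2\chi_t^2\big)\Phi_t+\alpha(1-\alpha)\chi_tK_t,\\
K_{t+1}&=\big((1-\alpha)^2+\alpha^2\kappa^2\chi_t^2\big)K_t+4\alpha(1-\alpha)\kappa^2\chi_t\Phi_t .
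\end{aligned}
$$

Initially $\Phi_0=0$ and $K_0\to\mathbb E_\pi\|w\|^2>0$. By induction, each $K_t$ has a positive limit, and the limiting outputs obey $\Phi_{t+1}=(1-\alpha)(\Phi_t+\alpha y)$. Solving this recursion proves the claim. ∎

Thus the term $E_t$, which is omitted from the output recursion in [1], does not vanish at infinite width.

## 5. Conclusion

We proved convergence of explicitly regularized GGN for two-layer networks without assumptions on its trajectory, and found the optimal dependence of the admissible regularization on the width and the output scale.

The result has limits. We ask for more smoothness than [1] and for a separable regularizer. The initialization must be bounded, which allows uniform and truncated Gaussian weights but not untruncated ones. The dependence of the constants on the data is not quantified, and we do not claim that the powers of $\epsilon$ are optimal. Finally, P.3 does not decide whether a lost fit is later recovered.

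## References

[1] A. D. Adeoye, P. Petersen, A. Bemporad. Regularized Gauss-Newton for optimizing overparameterized neural networks. arXiv:2404.14875, 2024.

[2] A. D. Adeoye, A. Bemporad. SCORE: approximating curvature information under self-concordant regularization. arXiv:2112.07344, 2021.

[3] N. Schraudolph. Fast curvature matrix-vector products for second-order gradient descent. *Neural Computation*, 2002.

[4] T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.

[5] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. NeurIPS, 2019.

[6] M. Arbel, R. Menegaux, P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. NeurIPS, 2023.

[7] S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.

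[8] K. Riedl, K. Spiliopoulos, J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.

[9] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[11] J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

[12] A. Lewkowycz, G. Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. arXiv:2006.08643, 2020.

[13] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.

[14] E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. 2025.

[15] T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.

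[16] A. Jacot, P. Súkeník, Z. Wang, M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887, 2024.

[17] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067, 2019.

[18] N. Diab, D. Batenkov. Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600, 2024.

[19] J. Nocedal, S. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[21] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.

## A. Preliminary results

Throughout the appendices, put

$$
A=\kappa n,\qquad\bar\lambda=\frac{\lambda}{\kappa^2n},\qquad\sigma=\sqrt\epsilon,\qquad\beta(c)=(\bar\lambda+c^{2k})^{-1/2}.
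$$

Then $\lambda/\lambda_*=\bar\lambda A^{2k/(k+1)}$. The constant $\bar C$ is chosen last. We may therefore assume that $\bar\lambda\le1$, and that $\bar\alpha\le1/2$ and $\sigma$ are smaller than any constant we need.

### A.1 Features at small weights

For $c\in(0,1]$ and $z=(u,v)$, define

$$
D_c=\sum_{j=0}^kc^j\Pi_j,\qquad\Lambda=\sum_{j=0}^k(j+1)\Pi_j,\qquad f_c(u)=D_c^{-1}\varrho(cXu),\qquad\psi_c(z)=vf_c(u).
$$

Primes on $\psi_c$ denote derivatives in $z$. If the neurons are $w_i=cz_i$, then

$$
\Phi(\theta)=Ac\,D_c\,\mathbb E_n\psi_c(z_i),\qquad\frac{\partial\Phi}{\partial w_i}=\kappa D_c\psi_c'(z_i).\tag{6}
$$

**Lemma 1.** *The map $(c,u)\mapsto f_c(u)$ extends smoothly to $c=0$, and $\psi_0'(z)z=\Lambda\psi_0(z)$. For every $c\in[0,1]$, if $\ell^\top f_c$ vanishes near $u=0$, then $\ell=0$.*

*Proof.* The projector $\Pi_j$ annihilates the Taylor terms of $\varrho(cXu)$ of degree below $j$. For $j\ge1$, Taylor's formula therefore gives

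$$
\Pi_jf_c(u)=\Pi_j\int_0^1\frac{(1-a)^{j-1}}{(j-1)!}\,\varrho^{(j)}(acXu)\odot(Xu)^j\,da,
$$

where $\odot$ is the entrywise product. Also $\Pi_0f_c(u)=\Pi_0\varrho(cXu)$. These expressions are smooth, and

$$
\Pi_jf_0(u)=\frac{\varrho^{(j)}(0)}{j!}\Pi_j(Xu)^j .
$$

Thus $\Pi_j\psi_0$ is homogeneous of degree $j+1$, and Euler's identity gives $\psi_0'(z)z=\Lambda\psi_0(z)$.

Suppose $\ell^\top f_c$ vanishes near $0$. If $c>0$, differentiation along rays shows that $D_c^{-1}\ell\perp V_k=\mathbb R^m$. If $c=0$, each homogeneous part vanishes, so $\Pi_j\ell\perp\varrho^{(j)}(0)(Xu)^j$ for all $u$. As $\Pi_j\ell\perp V_{j-1}$ too, we get $\Pi_j\ell\perp V_j$, and so $\Pi_j\ell=0$ for every $j$. ∎

### A.2 The Newton path of the regularizer

We have $\nabla^2g(\theta)^{-1}\nabla g(\theta)=N(\theta)$, where $N(z)=\mu\,(h'/h'')(z/\mu)$. On each fixed bounded range of coordinates, uniformly in $\mu\ge1$,

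$$
C^{-1}\le N(z)/z\le C,\qquad|N'(z)-1|\le C|z|,\qquad C^{-1}\lambda I\preceq\nabla^2g\preceq C\lambda I.\tag{7}
$$

Write $(h'/h'')(z)=z+z^2\tilde h(z)$ with $\tilde h$ smooth. Then

$$
N_c(z):=N(cz)/c=z+c\,\mu^{-1}z^2\tilde h(cz/\mu).\tag{8}
$$

Given any rates $\alpha_t\in(0,\bar\alpha]$, define maps $\phi_t$ on $[-R_0,R_0]$ by

$$
\phi_0(z)=z,\qquad c_{t+1}\phi_{t+1}=c_t\phi_t-\alpha_tN(c_t\phi_t).
$$

Thus $c_t\phi_t(\theta_0)$ is the damped Newton sequence for $g$ alone.

**Lemma 2.** *There is a constant $L\ge1$ such that every $\phi_t$ belongs to the set $\mathcal P$ of odd maps on $[-R_0,R_0]$ whose difference quotients lie in $[1/L,L]$.*

*Proof.* Oddness is inherited from $N$. Put $\zeta_t=c_t\phi_t(z)$. For small $\bar\alpha$, (7) gives $|\zeta_{t+1}|\le(1-\alpha_t/C)|\zeta_t|$, and hence $\sum_t\alpha_t|\zeta_t|\le C$. Differentiation gives

$$
\phi_t'(z)=\prod_{t'<t}\Big(1-\frac{\alpha_{t'}}{1-\alpha_{t'}}\big(N'(\zeta_{t'})-1\big)\Big).
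$$

By (7), the factors lie in $[1/2,3/2]$, and their distances from $1$ sum to at most $C$. ∎

### A.3 Estimates at initialization

For $c,a\in[0,1]$, consider the functions

$$
\begin{aligned}
F_1&=\psi_c(z),\\
F_2&=c^{-1}\big(\psi_c'(z)N_c(z)-\Lambda\psi_c(z)\big),\\
F_3&=\psi_c''(z-aN_c(z))[N_c(z),N_c(z)].
\end{aligned}
$$

By Lemma 1 and (8), they are smooth in $(c,a,z)$, including at $c=0$. They are bounded and Lipschitz on bounded sets, uniformly in $\mu\ge1$. Each changes sign under $v\mapsto-v$, because $\psi_c$ does and $N_c$ commutes with this reflection.

The learning rates depend on the initialization, so we need estimates that are uniform over $\mathcal P$.

**Lemma 3.** *If $n\ge C$, then with probability at least $1-\delta$, for all $c,a\in[0,1]$, $\phi\in\mathcal P$ and $l\in\{1,2,3\}$,*

$$
\mathbb E_n\,f_c(\phi(u_{0,i}))f_c(\phi(u_{0,i}))^\top\succeq C^{-1}I,\qquad\|\theta_0\|^2\ge n/C,\tag{9}
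$$

$$
A\,\big\|\mathbb E_nF_l(c,a,\phi(w_{0,i}))\big\|\le C.\tag{10}
$$

*Proof.* We use the following form of the entropy bound [20, Corollary 19.35]. If a class of functions is bounded by $b$ and has sup-norm covering numbers $\mathcal N(r)$, then for $n$ independent samples

$$
\mathbb E\sup_F|\mathbb E_nF-\mathbb EF|\le\frac{C}{\sqrt n}\int_0^b\sqrt{1+\log\mathcal N(r)}\,dr .
$$

Bounded $L$-Lipschitz functions on an interval have $\log\mathcal N(r)\le C/r$. The same bound follows for $\{F(c,a,\phi(\cdot)):c,a\in[0,1],\ \phi\in\mathcal P\}$ whenever $F$ is bounded and Lipschitz. The integral is then finite.

Apply this to the entries of $F_1,F_2,F_3$ and $f_cf_c^\top$, and to $\|z\|^2$. By Markov's inequality, with probability at least $1-\delta$ all these empirical means are uniformly within $C/\sqrt n$ of their expectations. In case (b) we use the $n/2$ independent draws.

The expectation of the matrix in (9) is positive definite by Lemma 1, because $\phi$ maps neighborhoods of $0$ onto neighborhoods of $0$. It is continuous on the compact set $[0,1]\times\mathcal P$, so it is uniformly positive definite. Also $\mathbb E_\pi\|w\|^2>0$. This proves (9).

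In case (a), the $F_l$ have mean zero and $A\le\sqrt n$, which proves (10). In case (b), the averages in (10) vanish exactly. ∎

From now on we work on this event. By (6) and (10), $\|\Phi_0\|\le C$. Hence $\|e_0\|\le\bar e$ for a constant $\bar e\ge1$. By strong convexity, the set

$$
\mathcal K=\{\Phi:\|\nabla\hat R(\Phi)\|\le2\bar e\}
$$

is a compact neighborhood of $\Phi^*$.

### A.4 The regularized linear system

**Lemma 4.** *There is a constant $\xi\in(0,1]$ with the following property. Let $c\in(0,1]$ and $\phi\in\mathcal P$. Let $J$ be the Jacobian at neurons $cz_i$, where $\max_i\|z_i-\phi(w_{0,i})\|\le\xi$. Let $Q$ be symmetric and $H$ diagonal, with the eigenvalues of $Q$ and $H/\lambda$ between positive constants. For $b=b'+D_cb''$, put $q=(J^\top QJ+H)^{-1}J^\top Qb$. Then, with $\beta=\beta(c)$,*

$$
\max_i\|q_i\|\le\frac CA\big(\beta\|b'\|+\|b''\|\big),\qquad\|Jq-b\|\le C\bar\lambda\beta\big(\beta\|b'\|+\|b''\|\big).
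$$

*Proof.* Let $W_i$ be the block of $\lambda H^{-1}$ belonging to neuron $i$, and put $S=\mathbb E_n\psi_c'(z_i)W_i\psi_c'(z_i)^\top$. The last column of $\psi_c'(z)$ is $f_c(u)$. For small $\xi$, (9) therefore gives $S\succeq C^{-1}I$.

Put $\chi=(\bar\lambda Q^{-1}+D_cSD_c)^{-1}b$. The identity $q=H^{-1}J^\top(Q^{-1}+JH^{-1}J^\top)^{-1}b$ and (6) give

$$
q_i=A^{-1}W_i\psi_c'(z_i)^\top D_c\chi,\qquad Jq-b=-\bar\lambda Q^{-1}\chi .
$$

Let $\Xi=(\chi^\top b)^{1/2}$. Then $\bar\lambda\|\chi\|^2+\|D_c\chi\|^2\le C\Xi^2$. Since $\|D_c\chi\|\ge c^k\|\chi\|$, we obtain $\|D_c\chi\|\le C\Xi$ and $\|\chi\|\le C\beta\Xi$. Finally,

$$
\Xi^2=\chi^\top b'+(D_c\chi)^\top b''\le C\Xi\big(\beta\|b'\|+\|b''\|\big),
$$

and both bounds follow. ∎

## B. Proof of the main result

Put $\beta_t=\beta(c_t)$, $q_t=d_t+N(\theta_t)$ and $r_t=e_t+Q_tJ_td_t$. For a constant $C_0$ fixed in the next lemma, call $t$ *regular* if

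$$
\Phi_{t'}\in\mathcal K\ \text{ for all }t'\le t,\qquad\text{and}\qquad C_0\beta_t\le Ac_t .
$$

Since $\beta_t/c_t$ is nondecreasing, all times before a regular time are regular. The next lemma holds for any rates $\alpha_t\in(0,\bar\alpha]$.

**Lemma 5.** *If $C_0$ is large enough, then for every regular $t$ and every $\alpha\in(0,\bar\alpha]$,*

$$
\|r_t\|\le C\bar\lambda\beta_t^2,\qquad\|\Pi_k\Phi_t\|\le Cc_t^k\beta_t,\tag{11}
$$

$$
\|\tilde E_t(\alpha)\|\le\begin{cases}C\alpha^2\beta_t&\text{without correction},\\ C\alpha^2\beta_t^2\big(\bar\lambda+(Ac_t)^{-1}\big)&\text{with correction},\end{cases}\tag{12}
$$

$$
\max_i\big(\|w_{t,i}\|+\|d_{t,i}\|+\alpha^{-2}\|s_{t,i}(\alpha)\|\big)\le Cc_t,\qquad\|d_t\|\ge\sqrt n\,c_t/C.\tag{13}
$$

*Proof.* Let $\bar w_{t,i}=c_t\phi_t(w_{0,i})$, and define

$$
\omega_t=c_t+A\max_i\|w_{t,i}-\bar w_{t,i}\|,\qquad\Gamma_t=\omega_t+\beta_t .
$$

We first estimate one step under the provisional assumptions

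$$
\Phi_t\in\mathcal K,\qquad\Gamma_t\le\xi Ac_t/2.\tag{14}
$$

No constant in these estimates depends on $C_0$. We drop the index $t$ and write $z_i=w_i/c$ and $\bar z_i=\bar w_i/c$. Then $\|z_i-\bar z_i\|\le\xi/2$. By (10) and Lipschitz continuity,

$$
Ac\,\|\mathbb E_nF_l(c,a,z_i)\|\le C\omega,\qquad l=1,2,3.\tag{15}
$$

*The direction.* Equation (2) gives

$$
(J^\top QJ+H)q=J^\top Qb,\qquad r=Q(Jq-b),\qquad\text{where }b=JN(\theta)-Q^{-1}e .
$$

By (6) and the definition of $F_2$,

$$
b=\big(\Lambda\Phi-Q^{-1}e\big)+D_c\big(Ac^2\,\mathbb E_nF_2(c,0,z_i)\big).
$$

The first bracket is bounded because $\Phi\in\mathcal K$. The second has norm at most $Cc\,\omega$ by (15). The factor $c$ here, which comes from Euler's identity, will make the accumulated errors summable. Lemma 4 gives

$$
\max_i\|q_i\|\le C(\beta+c\,\omega)/A,\qquad\|r\|\le C\bar\lambda\beta\Gamma.\tag{16}
$$

In particular, $d_i/c=-N_c(z_i)+q_i/c$ is bounded by a constant.

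*The linearization error.* By (6) and Taylor's formula,

$$
D_c^{-1}E(\alpha)=Ac\int_0^\alpha(\alpha-a)\,\mathbb E_n\psi_c''(z_i+ad_i/c)[d_i/c,d_i/c]\,da .
$$

The $i$-th term of the average differs from $F_3(c,a,z_i)$ by at most $C\|q_i\|/c$. Hence (15) and (16) give

$$
\|E(\alpha)\|\le\|D_c^{-1}E(\alpha)\|\le C\alpha^2\Gamma.\tag{17}
$$

*The correction.* For small $\bar\alpha$, the points $z_i+\alpha d_i/c$ lie within $\xi$ of $\bar z_i$. Apply Lemma 4 to (3), with $b'=0$ and $b''=-D_c^{-1}E(\alpha)$. This gives

$$
\max_i\|s_i\|\le C\alpha^2\Gamma/A,\qquad\|\tilde Js+E(\alpha)\|\le C\alpha^2\bar\lambda\beta\Gamma.\tag{18}
$$

By (6), the Taylor remainder of $\Phi$ along the step $s$ is at most $CAc\max_i\|s_i/c\|^2$. For the corrected method we conclude that

$$
\|\tilde E(\alpha)\|\le C\alpha^2\big(\bar\lambda\beta\Gamma+\Gamma^2/(Ac)\big).\tag{19}
$$

The first bound in (18) holds trivially for the uncorrected method.

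*The induction.* Subtracting the two updates gives

$$
w_{t+1,i}-\bar w_{t+1,i}=w_{t,i}-\bar w_{t,i}-\alpha_t\big(N(w_{t,i})-N(\bar w_{t,i})\big)+\alpha_tq_{t,i}+s_{t,i}(\alpha_t).
$$

Both $w_{t,i}$ and $\bar w_{t,i}$ have norm at most $Cc_t$, so $|N'-1|\le Cc_t$ between their coordinates. By (16), (18) and $c_{t+1}=(1-\alpha_t)c_t$, assumption (14) implies

$$
\begin{aligned}
\omega_{t+1}&\le(1-\alpha_t+C\alpha_tc_t+C\alpha_t^2)\,\omega_t+C\alpha_t\beta_t\\
&\le(1+C'\alpha_tc_t)(1-\alpha_t/2)\,\omega_t+C'\alpha_t\beta_t
\end{aligned}
$$

for small $\bar\alpha$ and a constant $C'\ge1$. Put $G_t=\prod_{t'<t}(1+C'\alpha_{t'}c_{t'})$. Since $\alpha_tc_t=c_t-c_{t+1}$, we have $G_t\le\exp(C')$. Moreover,

$$
\omega_{t+1}/G_{t+1}\le(1-\alpha_t/2)\,\omega_t/G_t+C'\alpha_t\beta_t .
$$

Now $\omega_0=1$, and $\beta_t\ge2^{-1/2}$ is nondecreasing. Thus, if (14) holds at all times before $t$, then

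$$
\omega_t\le C''\beta_t,\qquad C''=2C'\exp(C').
$$

Choose $C_0\ge2(1+C'')/\xi$. At a regular time, this last bound implies (14). By induction, (14) and $\Gamma_t\le C\beta_t$ hold at every regular time.

Now (16)–(19) give (12) and the first bounds in (11) and (13). The second bound in (11) follows from (6) and from (15) with $l=1$.

Finally, $\|d_{t,i}+N(\bar w_{t,i})\|\le C\beta_t/A\le Cc_t/C_0$. By (7), Lemma 2 and (9), the vector $(N(\bar w_{t,i}))_i$ has norm at least $\sqrt n\,c_t/C$. Enlarging $C_0$ gives the second bound in (13). ∎

We next turn these estimates into progress on the outputs. For a constant $C_1$, write

$$
U(c)=\bar e\,c(2-c)+2C_1\sigma .
$$

**Lemma 6.** *There are constants $C_1$ and $C_2\ge2\bar e+2C_1$ with the following property. Let $t$ be regular and $\alpha\in(0,\bar\alpha]$, and suppose that*

$$
\|r_t\|\le\sigma,\qquad\|\tilde E_t(\alpha)\|\le\alpha\sigma.\tag{20}
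$$

*Put $\Phi^+=\Phi(\theta_t(\alpha))$ and $e^+=\nabla\hat R(\Phi^+)$.*

1. *If $\|e_t\|\le U(c_t)$, then $\|e^+\|\le U((1-\alpha)c_t)$ and $\Phi^+\in\mathcal K$.*
2. *If $\|e_t\|\le C_2\sigma$, then $\|e^+\|\le C_2\sigma$.*
3. *If $\|e_t\|>C_2\sigma$, then $\alpha$ satisfies (4).*

*Proof.* We have $\Phi^+=\Phi_t+\alpha J_td_t+\tilde E_t(\alpha)$ and $J_td_t=Q_t^{-1}(r_t-e_t)$. Hence $\Phi_t$ and $\Phi^+$ lie in a fixed ball. Expanding $\nabla\hat R$ there gives, for a constant $C_1$,

$$
\|e^+\|\le(1-\alpha)\|e_t\|+C_1\alpha^2\|e_t\|^2+C_1\alpha\sigma.\tag{21}
$$

For the first claim, a direct calculation gives

$$
U((1-\alpha)c)-(1-\alpha)U(c)=\bar e\,\alpha(1-\alpha)c^2+2C_1\alpha\sigma .
$$

Since $\|e_t\|^2\le8\bar e^2c_t^2+8C_1^2\sigma^2$, this quantity at $c=c_t$ dominates the last two terms of (21) when $\bar\alpha$ is small. Also $U\le\bar e+2C_1\sigma\le2\bar e$ on $[0,1]$, so $\Phi^+\in\mathcal K$.

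For the second claim, $\|e_t\|\le2\bar e$ and (21) give $\|e^+\|\le(1-\alpha/2)\|e_t\|+C_1\alpha\sigma$. This is at most $C_2\sigma$ because $C_2\ge2C_1$.

For the third claim, $\|r_t\|\le\|e_t\|/2$, so $\|e_t\|$ and $\|J_td_t\|_{Q_t}$ are comparable up to constants independent of $C_2$. Taylor's formula gives

$$
\hat R(\Phi^+)\le\hat R(\Phi_t)+\alpha e_t^\top J_td_t+C\alpha(C_2^{-1}+\alpha)\|J_td_t\|_{Q_t}^2 .
$$

By (7) and (13), $\|s_t(\alpha)\|\le C\alpha^2\|d_t\|$ and $\|\nabla g(\theta_t)\|\le C\lambda\|d_t\|$. All coordinates stay bounded along the step, so

$$
g(\theta_t(\alpha))\le g(\theta_t)+\alpha\nabla g(\theta_t)^\top d_t+C\alpha^2\|d_t\|_{H_t}^2 .
$$

Add these bounds and use $\nabla\mathcal L(\theta_t)^\top d_t=-\|d_t\|_{B_t}^2$. For large $C_2$ and small $\bar\alpha$, we obtain the first inequality in (4). The second is part of (20). ∎

**Lemma 7.** *With backtracking, $\inf_t\alpha_t>0$ and $\nabla\mathcal L(\theta_t)\to0$. If $\mathcal L$ is analytic, then $\theta_t$ converges. There is a deterministic $\alpha_\circ>0$ such that no trial step is rejected when $\bar\alpha\le\alpha_\circ$.*

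*Proof.* In this proof only, bounds may depend on all problem parameters. Since $g$ is coercive, the set

$$
\Omega=\Big\{\theta:\mathcal L(\theta)\le\max_{[-R_0,R_0]^p}\mathcal L\Big\}
$$

is compact, and it contains $\theta_0$. For $\theta_t\in\Omega$, the matrices $H_t$ and $B_t$ are bounded and uniformly positive definite, and $d_t$ and $\eta_t$ are bounded. Uniformly on $\Omega$, the vectors $E_t(\alpha)$, $s_t(\alpha)$ and $\tilde E_t(\alpha)$ are $O(\alpha^2\|d_t\|^2)$, and

$$
\mathcal L(\theta_t(\alpha))=\mathcal L(\theta_t)-\alpha\|d_t\|_{B_t}^2+O(\alpha^2\|d_t\|^2).
$$

Thus (4) holds for all $\alpha$ up to some $\alpha_\circ>0$. The iterates stay in $\Omega$, and $\alpha_t\ge\min\{\hat\alpha_t,\alpha_\circ/2\}$ is bounded away from zero. Summing the first inequality in (4) gives $\sum_t\|d_t\|^2<\infty$, so $\nabla\mathcal L(\theta_t)\to0$.

For some $\nu>0$, we also have

$$
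\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\nu\|\nabla\mathcal L(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|,
$$

and equal consecutive values force $\theta_{t+1}=\theta_t$. By [21, Theorem 3.2], a bounded sequence with these two properties converges when $\mathcal L$ is analytic. ∎

**Proof of Theorem 1.** Put $c_*=(C_0/A)^{1/(k+1)}$. By (5), $c_*\le\sigma/2$. Since $\beta_t\le c_t^{-k}$, the condition $C_0\beta_t\le Ac_t$ holds whenever $c_t\ge c_*$.

*Proof of P.1.* Let $T$ be the first time at which $\|e_t\|\le C_2\sigma$, possibly infinite. We claim that for all $t\le T$,

$$
t\text{ is regular}\quad\text{and}\quad\|e_t\|\le U(c_t).\tag{22}
$$

This holds at $t=0$. Suppose it holds at some $t<T$. Then $C_2\sigma<2\bar ec_t+2C_1\sigma$, so $c_t>\sigma$ and $\beta_t\le\sigma^{-k}$. By (11) and the hypothesis on $\lambda$,

$$
\|r_t\|\le C\bar\lambda\sigma^{-2k}\le\sigma .
$$

By (12), the ratio $\|\tilde E_t(\alpha)\|/\alpha$ is at most $C\bar\alpha\sigma^{-k}$ without correction. With correction it is at most $C(\bar\lambda\sigma^{-2k}+A^{-1}\sigma^{-2k-1})$. In either case, the hypotheses make it at most $\sigma$.

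Thus (20) holds with $\alpha=\hat\alpha_t$. By Lemma 6, this rate satisfies (4), and we have $\Phi_{t+1}\in\mathcal K$ and $\|e_{t+1}\|\le U(c_{t+1})$. Since $c_{t+1}>\sigma/2\ge c_*$, (22) holds at $t+1$.

For $t<T$, (7), (9) and (13) give $\eta_t\le C\sqrt{\lambda n}\,c_t\le C\eta_0c_t$. Hence

$$
\bar\alpha t=\sum_{t'<t}\alpha_{t'}(1+M_g\eta_{t'})\le\log\frac1{c_t}+CM_g\eta_0\le\log\frac1\sigma+CM_g\eta_0 .
$$

This proves the bound on $T$. Strong convexity gives $\|\Phi_T-\Phi^*\|\le C_2\sigma/\gamma$. We record that $c_T>\sigma/2$.

*Proof of P.2.* By Lemma 7, $c_t\to0$ geometrically. Let $t_1$ be the first time at which $c_t\le2c_*$. Then $t_1\ge T$ and $c_{t_1}\ge c_*$. At any regular $t\le t_1$, (11) gives

$$
\|r_t\|\le C\bar\lambda c_*^{-2k}\le C\lambda/\lambda_*\le C\sigma^2\le\sigma .
$$

Backtracking supplies the other half of (20) at $\alpha=\alpha_t$. By induction and Lemma 6, (22) holds up to $t_1$, and $\|e_t\|\le C_2\sigma$ for $T\le t\le t_1$.

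For $t\le t_1$, strong convexity, (7) and (13) now give

$$
\mathcal L(\theta_t)\le\frac{\|e_t\|^2}{2\gamma}+C\lambda nc_t^2\le C\big((1+\lambda n)c_t^2+\epsilon\big).
$$

At $t_1$, we have $c_{t_1}^2\le\epsilon$ and $\lambda nc_{t_1}^2\le C\lambda/\lambda_*\le C\epsilon$. The objective never increases, so for all $t\ge t_1$,

$$
\frac\gamma2\|\Phi_t-\Phi^*\|^2\le\mathcal L(\theta_t)\le\mathcal L(\theta_{t_1})\le C\epsilon .
$$

The remaining assertions follow from Lemma 7 and $\min\mathcal L\ge0$.

*Proof of P.3.* Choose a constant $0<\Delta<\|\Pi_k\Phi^*\|/2$ such that the closed ball of radius $\Delta$ about $\Phi^*$ lies in $\mathcal K$. Suppose that $\|\Phi_t-\Phi^*\|\le\Delta$ for every $t>T$. By (22), all outputs then lie in $\mathcal K$.

Put $c^\dagger=(\sqrt{\bar\lambda}/C_3)^{1/k}$, where the constant $C_3\ge1$ is fixed below. Whenever $c_t\ge c^\dagger/2$, the bound $\beta_t\le\bar\lambda^{-1/2}$ gives

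$$
\frac{\beta_t}{Ac_t}\le\frac{2C_3^{1/k}}{A\bar\lambda^{(k+1)/(2k)}}=2C_3^{1/k}\Big(\frac{\lambda_*}{\lambda}\Big)^{(k+1)/(2k)}\le\frac1{C_0},
$$

provided $\bar C$ is large relative to $C_3$. All such times are therefore regular.

At these times $\eta_t$ is bounded, by (13). Hence $\alpha_t$ is bounded away from zero, by (2) and, if backtracking is used, by Lemma 7. So there is a first time $t$ with $c_t\le c^\dagger$. It is regular because $c_t\ge c^\dagger/2$. It comes after $T$ because the upper bound on $\lambda$ gives $c^\dagger\le\sigma/2<c_T$.

At this time, (11) gives

$$
\|\Pi_k\Phi_t\|\le C(c^\dagger)^k\bar\lambda^{-1/2}=C/C_3 .
$$

Fix $C_3$ so that this is at most $\Delta$. Then $\|\Phi_t-\Phi^*\|\ge\|\Pi_k\Phi^*\|-\Delta>\Delta$, a contradiction. Taking $\bar C\ge1/\Delta$ completes the proof. ∎
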